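\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\deft}[1]{\textbf{\boldmath #1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\free}{\mathrm{opt}_{\mathrm{free}}}
\newcommand{\intv}{\mathrm{opt}_{\mathrm{int}}}
\newcommand{\Inf}{\mathrm{Inf}^{\le d}}
\newcommand{\pt}{\mathrm{point}}
\newcommand{\st}{\mathrm{set}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{A topological sort is optimal for\\ order preserving hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

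\begin{abstract}
We determine how well partially ordered data can be clustered in polynomial time when the clustering
must preserve the order. For Bakkelund's value function, with any positive weight on the similarity,
the best approximation ratio is exactly $1/2$ under the Unique Games Conjecture. The ratio is attained
by taking an arbitrary linear extension and trying two trees over it. The same phenomenon occurs for
every objective that adds up scores of pairs according to the level at which they merge: an arbitrary
linear extension followed by dynamic programming achieves the best possible constant ratio. This gives
the threshold $1/2$ for order preserving correlation clustering, and excludes any constant ratio for the
best order preserving split. Both results come from one structural theorem: it is hard to distinguish
a partial order that is nearly a union of unrelated sheets from one in which every linear extension
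interleaves the would-be sheets step by step.
\end{abstract}

\section{Introduction}

A clustering of a partially ordered set is order preserving if the order passes to the clusters without
creating cycles. \citet{Bak21} developed the hierarchical version of this notion, together with a value
function $\val_\alpha$ that gives weight $\alpha$ to a similarity and weight $1-\alpha$ to the order.
His aim is an efficient method that preserves the order and also produces good clusters. He proves that
optimal trees preserve the order when $\alpha=0$, where the similarity is ignored, and he asks for a
guarantee of order preservation when $\alpha>0$.

We ask how much value an efficient method can promise if it has to give that guarantee. One method is
obvious. Sort the elements topologically, and use only clusters that are intervals of the sorted list.
This looks wasteful, since the list is chosen without looking at the similarity, and since it discards all
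the freedom that a partial order has over a linear one. We prove that its worst case ratio cannot be
improved.

The contributions are as follows. All hardness results are reductions from unique games.
\begin{itemize}
\item For each fixed $\alpha\in(0,1]$, the approximation threshold for maximising $\val_\alpha$ over order
  preserving trees is exactly $1/2$ (Theorem~\ref{thm:main}). Unconditionally, $1/2$ is also the worst ratio
  between the best order preserving tree and the best tree (Corollary~\ref{cor:price}).
\item For every pairwise objective, flat or hierarchical, a topological sort followed by dynamic
  programming has the optimal ratio (Theorem~\ref{thm:general}).
\item A hardness theorem for partial orders that mentions no objective, and from which both of the above
  are derived (Theorem~\ref{thm:ladder}).
\end{itemize}

\subsection{Motivating use case}

Bakkelund's application is a database of machine parts ordered by the part-of relation, where a cycle
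among the clusters would make a part contain itself. Consider two nested assemblies $a_1<\dots<a_h$ and
$b_1<\dots<b_h$, and suppose that $a_t$ is known to be dissimilar to $b_t$ for each $t$. Picture a ladder
whose rails are the two chains and whose rungs are the dissimilar pairs.

If there are no other relations, the split between the two rails preserves the order and separates every
rung at the root. If instead $a_t$ and $b_t$ are both parts of $a_{t+1}$ and of $b_{t+1}$, an order preserving
split separates at most one rung. The rungs must then be separated one at a time, and about half of
the value is lost.

For one ladder, the two cases are easy to tell apart. We show that for many ladders, with relations running
between them, it is hard to tell whether almost all behave in the first way or almost all behave in the second.

\subsection{Related work}

The value function of \citet{Bak21} extends the model of \citet{Das16}. Bakkelund gives an
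$O(\log^{3/2}n)$ guarantee for a complementary cost, minimised over all oriented trees. That guarantee
neither bounds the ratio of the values nor ensures that the output preserves the order. His agglomerative
method \citep{Bak20} does preserve the order, but has a different objective. Order preserving partitions
are also studied as acyclic partitions \citep{Her19}, and optimising over a fixed sequence by dynamic programming
goes back at least to \citet{Ker71}. We claim no novelty for that algorithm, only for its optimality.

For $\alpha=1$ and no order relations, $\val_\alpha$ is the dissimilarity objective of \citet{CKMM19}.
It can be approximated within $2/3$, and even within $0.716$ \citep{RS21}, while the ratio $0.9968$ is hard
under the Unique Games Conjecture \citep{CGL20}. The latter bound carries over to the order preserving
problem, and we know of no stronger one before this paper. Agreement maximisation in correlation clustering can be
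approximated within $0.766$ \citep{Swa04}. Our results show that a partial order pushes both problems down to $1/2$.

Our reduction uses several known ideas. Its basic step is a variant of the one free bit test of
\citet{BK09}. We analyse it by averaging over neighbours, as \citet{KKMO07} and \citet{Sve13} do, and by an
inequality of \citet{DMR09}. \citet{BN15} conjectured a hardness result for layered precedence graphs, and observed
that the imperfect completeness of unique games obstructs the direct extension of the Bansal--Khot test to many
layers. We get around this by giving each layer its own coordinate in a product, as in the multilayered PCP of
\citet{DGKR05}, and by adding the answers in a group, as in the direct sums of \citet{Cha16}. We do not obtain the
expansion that Bazzi and Norouzi-Fard ask for. We prove instead a statement about all linear extensions,
which is what clustering requires. Theorem~\ref{thm:general} turns a finite bad example into a hardness result, in the
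spirit of \citet{Rag08} and \citet{KMTV11}, with a linear order in the place of a convex relaxation.

\subsection{Layout of the article}

Section~\ref{sec:background} fixes notation and states the tools we cite. Section~\ref{sec:sort} describes what
a linear extension achieves. Section~\ref{sec:ladders} proves the structural theorem, which is applied to
$\val_\alpha$ in Section~\ref{sec:val} and to pairwise objectives in Section~\ref{sec:pairwise}.
Section~\ref{sec:limits} gives two algorithms that mark the limits of these results, and Section~\ref{sec:summary} lists open problems.

\subsection{Background}\label{sec:background}

We write $[h]=\{1,\dots,h\}$. Let $(X,\le)$ be a finite partially ordered set. Its \deft{height} is the largest
cardinality of a chain. A \deft{down-set} is a subset $I$ such that $x\le y\in I$ implies $x\in I$. The down-sets
are exactly the initial segments of the linear extensions of $\le$.

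A partition of $X$ is \deft{order preserving} if its clusters can be partially ordered so that the map sending an
element to its cluster is monotone. A \deft{hierarchy of depth $L$} is a sequence of partitions $\C_1,\dots,\C_L$,
each refining the next. It is order preserving if all of its partitions are.

\begin{lemma}\label{lem:intervals}
A hierarchy is order preserving if and only if there is a linear extension of $\le$ in which all of its clusters are intervals.
\end{lemma}
\begin{proof}
Intervals of a linear extension can be ordered from left to right. Conversely, extend the order on each $\C_\ell$ to a
linear one, and let $\C_0$ consist of the singletons, ordered by any linear extension. Compare elements
lexicographically by their clusters in $\C_L,\dots,\C_0$. Every coordinate is monotone, so this order extends $\le$.
A cluster consists of all elements with a given prefix, so it is an interval.
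\end{proof}

\subsubsection{The value function}

A \deft{tree} $T$ over $X$ is obtained by recursively splitting $X$ into a left and a right part until only singletons remain.
We write $\le_T$ for the left to right order of the leaves, and $|T[x\vee y]|$ for the cardinality of the smallest node
containing $x$ and $y$. The tree is \deft{order preserving} if $\le_T$ extends $\le$. In particular, a split $(A,B)$ of $X$ is
order preserving if $A$ is a down-set.

Let $s_d:X\times X\to[0,1]$ be a symmetric dissimilarity. Put $g(x,y)=1$ if $x<y$, $g(x,y)=-1$ if $y<x$, and $g(x,y)=0$
otherwise. Following \citet{Bak21}, define
\[
\val_{s_d}(T)=\sum_{x<_Ty}|T[x\vee y]|\,s_d(x,y),\qquad
\val_{g}(T)=\sum_{x<_Ty}|T[x\vee y]|\,g(x,y),
\]
and $\val_\alpha=\alpha\,\val_{s_d}+(1-\alpha)\val_g$ for rational $\alpha\in[0,1]$. His main objective $\val_f$ is $2\,\val_{1/2}$.

\subsubsection{Unique games and influences}

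A \deft{unique game} with $R$ labels is a bipartite multigraph with sides $U,V$ and a permutation $\pi_e$ of $[R]$ for every
edge $e$. A labelling $\sigma:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The \deft{value} of the game
is the largest fraction of edges that a labelling satisfies. The Unique Games Conjecture \citep{Kho02} says that for each
$\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. We may
assume that all vertices of $U$ have the same degree \citep{KR08}, and that no vertex is isolated.

We call a problem \deft{UG-hard} if, for some $\zeta>0$ and every fixed $R$, this distinguishing problem reduces to it in polynomial
time. A proof of the conjecture has been announced \citep{OAI26}. Our arguments do not use it, but with it,
``UG-hard'' can be read as ``NP-hard'' throughout.

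Let $\Sigma$ be a finite set, and give $\Sigma^R$ the uniform measure. Each real function on $\Sigma^R$ has an orthogonal
(Efron--Stein) decomposition $f=\sum_{S\subset[R]}f_S$, and its \deft{low degree influences} are
$\Inf_i(f)=\sum_{S\ni i,\,|S|\le d}\|f_S\|_2^2$. They are convex in $f$. If $f$ has values in $[0,1]$, each is at most $1$
and their sum is at most $d$.

\begin{theorem}[{\citealp[Theorem 3.1]{DMR09}}]\label{thm:dmr}
Let $K$ be a symmetric, irreducible stochastic matrix on $\Sigma$ with positive diagonal, and let $\beta\in(0,1)$. There are
$\eta,\tau\in(0,1)$ and $d\ge1$, independent of $R$, with the following property. If $f,\psi:\Sigma^R\to[0,1]$ have means at least
$\beta$, and $\Inf_i(\psi)<\tau$ for all $i$, then $\E[f\cdot K^{\otimes R}\psi]\ge\eta$.
\end{theorem}

The cited theorem bounds this expectation from below, up to any chosen error, by the probability that two correlated Gaussians lie
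in opposite tails of measures $\E f$ and $\E\psi$. The correlation is the largest modulus of a non-trivial eigenvalue of $K$, which is
less than $1$. Hence that probability is bounded below in terms of $K$ and $\beta$, which gives the form above.

\section{Clustering along a linear extension}\label{sec:sort}

This section contains the easy halves of our two main theorems. Both use an arbitrary linear extension $x_1,\dots,x_n$ of $(X,\le)$.

\subsection{Two combs}

The \deft{left comb} splits off $x_1$, then $x_2$, and so on. The \deft{right comb} splits off $x_n$, then $x_{n-1}$, and so on.
Both are order preserving.

\begin{lemma}\label{lem:combs}
Let $Z=\sum_{i<j}\big(\alpha s_d(x_i,x_j)+(1-\alpha)|g(x_i,x_j)|\big)$. Every tree has $\val_\alpha\le nZ$, and the better of the two
combs has $\val_\alpha\ge nZ/2$.
\end{lemma}
\begin{proof}
The first claim holds because nodes have at most $n$ elements. For $i<j$ we have $g(x_i,x_j)\ge0$, and $|T[x_i\vee x_j]|$ equals $n-i+1$
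in the left comb and $j$ in the right comb. These two numbers add up to more than $n$.
\end{proof}

\subsection{Pairwise objectives}

Given a hierarchy of depth $L$, let $u(x,y)\in\{0,\dots,L\}$ be the number of its partitions that separate $x$ from $y$.

\begin{definition}
A \deft{pairwise objective} $\Phi$ consists of a depth $L\ge1$, an arity $r\in\{2,3,\dots,\infty\}$, a family of functions
$\phi:\{0,\dots,L\}\to\mathbb{Q}_{\ge0}$, and a choice between maximisation and minimisation. A hierarchy is \deft{admissible}
if, for all $\ell\in[L]$, each cluster of $\C_{\ell+1}$ contains at most $r$ clusters of $\C_\ell$, where $\C_{L+1}=\{X\}$. An
\deft{instance} on $X$ is a list of terms $(x,y,\phi)$, with $x\ne y$ and $\phi$ in the family. The value of a hierarchy is the sum
of $\phi(u(x,y))$ over the terms.
\end{definition}

For an instance $J$ on $[h]$, let $\free(J)$ be the optimum over all admissible hierarchies, and let $\intv(J)$ be the optimum over those
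whose clusters are intervals of $[h]$.

\begin{definition}
For maximisation, the \deft{price of a linear order} $\rho(\Phi)$ is the infimum of $\intv(J)/\free(J)$ over all $h$ and $J$. For
minimisation it is the supremum. Here $0/0=1$, and $c/0=\infty$ for $c>0$.
\end{definition}

\begin{lemma}\label{lem:dp}
The best admissible hierarchy of intervals of $x_1,\dots,x_n$ can be found in polynomial time. It is order preserving, and its value is
within a factor $\rho(\Phi)$ of the best admissible order preserving hierarchy.
\end{lemma}
\begin{proof}
The second sentence follows from Lemma~\ref{lem:intervals} and the definition of $\rho(\Phi)$. For the first, let $b_\ell(C)$ be the sum of
$\phi(\ell-1)-\phi(\ell)$ over the terms with $x,y\in C$, and put $b_{L+1}=0$. Up to a constant, the value of a hierarchy is
$\sum_{\ell}\sum_{C\in\C_\ell}b_\ell(C)$. For each interval $I$, let $B_1(I)=b_1(I)$, and let $B_{\ell+1}(I)$ be $b_{\ell+1}(I)$ plus the best
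value of $\sum_jB_\ell(I_j)$ over partitions of $I$ into at most $r$ intervals $I_j$. That best value is found by the usual recursion on
the last interval and the number of intervals. Then $B_{L+1}(X)$ gives the optimum.
\end{proof}

\section{Ladder systems}\label{sec:ladders}

We now prove the structural theorem. After stating it, we construct the relations between two consecutive levels of the partial order,
and then show how to stack any number of levels.

\subsection{Formal definition}

Let $\Gamma$ be a finite abelian group of order $q\ge2$, and let $h\ge2$.

\begin{definition}
A \deft{ladder system} is a partial order on a finite set $X=\Lambda\times[h]\times\Gamma$ such that
$(\lambda,t,\gamma)<(\lambda,t+1,\gamma)$ whenever $t<h$, and such that $(\lambda,t,\gamma)<(\lambda',t',\gamma')$ implies $t<t'$.
Fixing $\lambda$ gives a \deft{ladder}, fixing $\lambda$ and $\gamma$ gives a \deft{rail}, and fixing $\lambda$ and $t$ gives a \deft{rung}.
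\begin{enumerate}
\item The system is \deft{$\eps$-separable} if there are a down-set $D$ and a colouring $c:D\to\Gamma$ such that comparable elements of $D$
  have the same colour, and at least a fraction $1-\eps$ of the ladders are \deft{separated}. Here the ladder $\lambda$ is separated if it
  lies in $D$ and there is a $\gamma_\lambda$ with $c(\lambda,t,\gamma)=\gamma+\gamma_\lambda$ for all $t,\gamma$.
\item The system is \deft{$\eps$-interleaved} if every linear extension $\prec$ \deft{interleaves} at least a fraction $1-\eps$ of the
  ladders. Here $\prec$ interleaves $\lambda$ if $(\lambda,t,\gamma')\prec(\lambda,t+1,\gamma)$ for all $t<h$ and all $\gamma,\gamma'$.
\end{enumerate}
\end{definition}

In the first case, the colour classes are unrelated sheets, and a linear extension may list almost every ladder rail by rail.
In the second case, it has to list almost every ladder rung by rung.

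\begin{theorem}\label{thm:ladder}
For all $\Gamma$, $h$ and $\eps\in(0,1/2)$, it is UG-hard to distinguish $\eps$-separable ladder systems from $\eps$-interleaved ones.
\end{theorem}

\subsection{A single step}

In the next lemma, $p\to p'$ should be read as ``$p$ on one level lies below $p'$ on the next'', and $F$ as the position in a linear extension.

\begin{lemma}\label{lem:step}
For all $\Gamma$ and $\eps\in(0,1)$ there is a $\zeta>0$ such that, for each fixed $R$, a unique game with $R$ labels can be transformed in
polynomial time into a finite set $\Omega$ and a reflexive relation $\to$ on $\Omega\times\Gamma$ with the following properties.
\begin{enumerate}
\item If the game has value at least $1-\zeta$, there are a map $c_0:\Omega\to\Gamma$ and a set $\Omega_0\subset\Omega$ with
  $|\Omega_0|\ge(1-\eps)|\Omega|$ such that
  \[
  \omega\in\Omega_0\ \text{ and }\ (\omega',\gamma')\to(\omega,\gamma)
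  \quad\Longrightarrow\quad c_0(\omega')+\gamma'=c_0(\omega)+\gamma .
  \]
\item If the game has value at most $\zeta$, then for every $F:\Omega\times\Gamma\to\mathbb{R}$, at least a fraction $1-\eps$ of the
  $\omega\in\Omega$ satisfy
  \begin{equation}\label{eq:dominate}
  \max\{F(p): p\to(\omega,\gamma)\}\ \ge\ F(\omega,\gamma')\qquad\text{for all }\gamma,\gamma'\in\Gamma .
  \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Constants.} Let $\Sigma=\Gamma\times[b]$ with $b=\lceil2/\eps\rceil$. Write $(\gamma,a)\sim(\gamma',a')$ if $\gamma=\gamma'$ or $a=a'=1$.
Let $K$ be the stochastic matrix on $\Sigma$ whose off-diagonal entries are $1/|\Sigma|$ on pairs related by $\sim$, and zero elsewhere. It is
symmetric and irreducible, and its diagonal is positive. Put $\delta=\eps/(5q)$, and take $\eta,\tau,d$ from Theorem~\ref{thm:dmr} with
$\beta=\delta^2$. Choose first an integer $k\ge1$, and then $\zeta>0$, so that
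\[
(1-\eta)^k\le\delta,\qquad k\zeta\le\eps/2,\qquad \zeta<\frac{\delta\tau^2}{4d}.
\]

\emph{Construction.} For $x,y\in\Sigma^R$, write $x\sim y$ if $x_i\sim y_i$ for all $i$. Let $x+\gamma$ be obtained by adding $\gamma$ to the
$\Gamma$-component of every $x_i$. For an edge $e$, define $y^e\in\Sigma^R$ by $(y^e)_{\pi_e(i)}=y_i$.

Let $\Omega$ be the set of tuples $\omega=(u,e_1,\dots,e_k,x)$, where $u\in U$, each $e_j=(u,v_j)$ is an edge at $u$, and $x\in\Sigma^R$.
It has polynomial size. In a uniformly random $\omega$, the vertex $u$ is uniform, and given $u$, the remaining entries are independent and
uniform. To each $(\omega,\gamma)$ we associate an element and a subset of $V\times\Sigma^R$:
\[
\pt(\omega,\gamma)=\big(v_1,(x+\gamma)^{e_1}\big),\qquad
\st(\omega,\gamma)=\big\{(v_j,y^{e_j}): j\in[k],\ y\sim x+\gamma\big\}.
\]
Define $p\to p'$ to mean $\pt(p)\in\st(p')$. This relation is reflexive.

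\medskip
\emph{Proof of the first property.} Let $\sigma$ satisfy at least a fraction $1-\zeta$ of the edges. Colour $(v,y)$ by the $\Gamma$-component of
$y_{\sigma(v)}$, and let $c_0(\omega)$ be the colour of $\pt(\omega,0)$. Then $\pt(\omega,\gamma)$ has colour $c_0(\omega)+\gamma$ for all
$\omega$ and $\gamma$.

Let $\Omega_0$ consist of the $\omega$ for which all the $e_j$ are satisfied and the second component of $x_{\sigma(u)}$ is not $1$. Its complement
has measure at most $k\zeta+1/b\le\eps$. Let $\omega\in\Omega_0$ and $y\sim x+\gamma$. Then $(y^{e_j})_{\sigma(v_j)}=y_{\sigma(u)}$, and this letter has
the same $\Gamma$-component as $(x+\gamma)_{\sigma(u)}$. So all of $\st(\omega,\gamma)$ has one colour, namely that of its member $\pt(\omega,\gamma)$.
This is the required implication.

\medskip
\emph{Proof of the second property.} Since no vertex is isolated, the map $\pt$ is onto $V\times\Sigma^R$. Let $\widehat F(z)$ be the maximum of $F(p)$
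over the $p$ with $\pt(p)=z$.

For a random variable $Y$ with finite range, let its \emph{quantile} be the largest $\theta$ with $\Pr(Y\ge\theta)\ge\delta$. Then also
$\Pr(Y>\theta)<\delta$. For $v\in V$, let $\theta_v$ be the quantile of $\widehat F(v,y)$ for uniform $y$, and let $f_v$ be the indicator of
$\{y:\widehat F(v,y)\ge\theta_v\}$. For $u\in U$, let $\theta_u$ be the quantile of $\theta_v$ for a uniform edge $(u,v)$ at $u$. Call the edge $(u,v)$
\emph{high} if $\theta_v\ge\theta_u$, and put
\[
\psi_u(y)=\E_{e=(u,v)}\big[\mathbf 1_{e\text{ is high}}\cdot f_v(y^e)\big].
\]
The mean of $\psi_u$ is at least $\delta^2$. Notice that $f_v$ does not depend on $u$. This is the reason for taking quantiles in two stages.

Call $u$ \emph{influential} if $\Inf_i(\psi_u)\ge\tau$ for some $i$, and in that case label $u$ by such an $i$. By convexity,
$\E_{e=(u,v)}\Inf_{\pi_e(i)}(f_v)\ge\tau$. So for at least a fraction $\tau/2$ of the edges at $u$, the label $\pi_e(i)$ belongs to
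$S_v=\{j:\Inf_j(f_v)\ge\tau/2\}$. We have $|S_v|\le2d/\tau$. Label each $v$ by a random member of $S_v$ when there is one, and label the remaining
vertices arbitrarily. If a fraction $\delta$ or more of $U$ were influential, this would satisfy an expected fraction at least $\delta\tau^2/(4d)>\zeta$ of the edges.
Hence fewer than $\delta|U|$ vertices are influential.

Suppose that $u$ is not influential, and let $f$ be the indicator of $E_u=\{z:K^{\otimes R}\psi_u(z)<\eta\}$. Then $\E[f\cdot K^{\otimes R}\psi_u]<\eta$,
so Theorem~\ref{thm:dmr} shows that $E_u$ has measure less than $\delta^2$. Say that an edge $e=(u,v)$ \emph{serves} $z$ if it is high and $f_v(y^e)=1$ for some
$y\sim z$. The matrix $K^{\otimes R}$ is supported on pairs related by $\sim$. Therefore a random edge at $u$ serves $z$ with probability at least
$K^{\otimes R}\psi_u(z)$, which is at least $\eta$ when $z\notin E_u$.

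Now draw $\omega$ uniformly, and consider three events.
\begin{itemize}
\item For some $\gamma$, none of $e_1,\dots,e_k$ serves $x+\gamma$. This has probability at most $\delta+q\big(\delta^2+(1-\eta)^k\big)\le\delta+2q\delta$.
\item $\theta_{v_1}>\theta_u$. This has probability at most $\delta$.
\item For some $\gamma'$, $\widehat F(\pt(\omega,\gamma'))>\theta_{v_1}$. This has probability at most $q\delta$, since $(x+\gamma')^{e_1}$ is uniform given $e_1$.
\end{itemize}
With probability at least $1-5q\delta=1-\eps$, none of them occurs. In that case, for all $\gamma,\gamma'$ there are an index $j$ and an element
$z=(v_j,y^{e_j})\in\st(\omega,\gamma)$ with
\[
\widehat F(z)\ \ge\ \theta_{v_j}\ \ge\ \theta_u\ \ge\ \theta_{v_1}\ \ge\ \widehat F(\pt(\omega,\gamma'))\ \ge\ F(\omega,\gamma').
\]
A $p$ with $\pt(p)=z$ and $F(p)=\widehat F(z)$ satisfies $p\to(\omega,\gamma)$, and \eqref{eq:dominate} follows.
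\end{proof}

\subsection{Stacking the steps}

If we placed the same relation between all consecutive levels, transitivity could spread the errors outside $\Omega_0$ to almost everything above them.
We therefore let each step act on a coordinate of its own. An error then remains in the coordinate where it arose.

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Apply Lemma~\ref{lem:step} with $\eps/h$ in place of $\eps$. Let $\Lambda=\Omega^{h-1}$, and write $\lambda=(\omega_1,\dots,\omega_{h-1})$ and
$\lambda'=(\omega'_1,\dots,\omega'_{h-1})$. Let $\le$ be the reflexive and transitive closure of the relations
\begin{equation}\label{eq:generate}
(\lambda',t,\gamma')<(\lambda,t+1,\gamma)\quad\text{whenever}\quad
(\omega'_t,\gamma')\to(\omega_t,\gamma)\ \text{ and }\ \omega'_i=\omega_i\text{ for all }i\ne t .
\end{equation}
Each relation increases $t$, and $\to$ is reflexive, so this is a ladder system. It can be constructed in polynomial time.

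Suppose that the game has value at least $1-\zeta$. Define
\[
D=\{(\lambda,t,\gamma):\omega_i\in\Omega_0\text{ for all }i<t\},\qquad
c(\lambda,t,\gamma)=\gamma+\sum_{i=1}^{h-1}c_0(\omega_i).
\]
Consider a relation \eqref{eq:generate} whose larger element is in $D$, so that $\omega_1,\dots,\omega_t\in\Omega_0$. The smaller element shares the coordinates
$\omega_1,\dots,\omega_{t-1}$, so it is in $D$ as well. Since $\omega_t\in\Omega_0$, we have $c_0(\omega'_t)+\gamma'=c_0(\omega_t)+\gamma$, and so the two elements have the
same colour. By induction along chains of such relations, $D$ is a down-set in which comparable elements have equal colours. Every ladder in $\Omega_0^{h-1}$
is separated, and these make up at least a fraction $1-\eps$ of $\Lambda$.

Suppose instead that the game has value at most $\zeta$, and let $\prec$ be a linear extension. Fix $t<h$ and all coordinates of $\lambda$ other than $\omega_t$.
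Let $F(\omega_t,\gamma)$ be the position of $(\lambda,t,\gamma)$ in $\prec$. By \eqref{eq:generate}, the position of $(\lambda,t+1,\gamma)$ exceeds $F(p)$ for every
$p\to(\omega_t,\gamma)$. So whenever $\omega_t$ satisfies \eqref{eq:dominate}, we have $(\lambda,t,\gamma')\prec(\lambda,t+1,\gamma)$ for all $\gamma,\gamma'$. Averaging over the fixed
coordinates, this fails for at most a fraction $\eps/h$ of the ladders. A union bound over $t$ completes the proof.
\end{proof}

\section{The threshold of $\val_\alpha$}\label{sec:val}

To apply Theorem~\ref{thm:ladder} to $\val_\alpha$, we make the two ends of each rung dissimilar. Two things remain to be done. We must pass from single
splits to whole trees, and we must keep the term $\val_g$ from hiding the gap.

\subsection{From down-sets to trees}

A set \deft{cuts} a pair if it contains exactly one of its two elements.

\begin{lemma}\label{lem:tree}
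Let $s_d$ be the indicator of the edges of a regular graph with $W>0$ edges on a partially ordered set of $n$ elements. If no down-set cuts more than $\kappa W$
edges, then every order preserving tree $T$ has $\val_{s_d}(T)\le(1/2+3\kappa)\,nW$.
\end{lemma}
\begin{proof}
Let $W_t$ be the number of edges $xy$ with $|T[x\vee y]|>t$, so that $\val_{s_d}(T)=\sum_{t=0}^{n-1}W_t$. For $1\le t<n$, take a minimal node $S$ with $|S|>t$.
Its left and right children $A$ and $B$ have at most $t$ elements each. By regularity, at least $(t+1)W/n$ edges meet $S$.

Let $P$ be the set of leaves to the left of $S$. The sets $P$, $P\cup A$ and $P\cup S$ are down-sets, and together they cut at most $3\kappa W$ edges. Any other edge that
meets $S$ lies within $A$ or within $B$, and is not counted in $W_t$. Hence $W_t\le(1-(t+1)/n+3\kappa)W$. Since $W_0=W$ and $n\ge2$, summing gives
\[
\val_{s_d}(T)\le\Big(1+\frac{(n-1)(n-2)}{2n}+3\kappa n\Big)W\le\Big(\frac12+3\kappa\Big)nW. \qedhere
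\]
\end{proof}

\subsection{Making the order sparse}

We replace each element by many copies, and each relation by an expander. For each $\eps>0$ there is a $\Delta\ge2$ such that, for every square $N$, one can construct
in time polynomial in $N$ a $\Delta$-regular multigraph on $[N]$ in which any two sets of at least $\eps N$ vertices are joined by an edge. A fixed power of the
Margulis--Gabber--Galil graph will do, by the expander mixing lemma \citep{HLW06}.

\begin{lemma}\label{lem:blowup}
Fix $\alpha\in(0,1]$ and $\eps\in(0,1/2)$, and let $h=\lceil1/\eps\rceil$ and $\Gamma=\Z_2$. From a ladder system $X$ one can compute in polynomial time a partially ordered set
$Y$ of height at most $h$, with $n$ elements, and a dissimilarity on $Y$ that is $1$ on $W>0$ pairs and $0$ on the rest, such that:
\begin{enumerate}
\item some tree over $Y$ has $\val_\alpha\ge(1-\eps)\alpha nW$;
\item if $X$ is $\eps$-separable, some order preserving tree has $\val_\alpha\ge(1-\eps)\alpha nW$;
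\item if $X$ is $\eps$-interleaved, every order preserving tree has $\val_\alpha\le(1/2+19\eps)\alpha nW$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N$ be the least square with $N\ge2|X|\Delta^h/(\eps\alpha)$, and let $Y=X\times[N]$. The order on $Y$ is generated by the relations $(x,i)<(y,j)$, where $x<y$ and $ij$ is an edge of
the expander. Its height is at most $h$. Let $(x,i)$ and $(y,j)$ be dissimilar if $\{x,y\}$ is a rung. The dissimilar pairs form an $N$-regular graph, so $W=nN/2$.

If $(x,i)<(y,j)$, then $j$ is reached from $i$ by a walk of length less than $h$. So $Y$ has at most $n|X|\Delta^h\le\eps\alpha W$ comparable pairs, and
\begin{equation}\label{eq:small}
|\val_g(T)|\le\eps\alpha nW\qquad\text{for every tree }T .
\end{equation}
A tree whose root splits $Y$ according to the $\Gamma$-coordinate has $\val_{s_d}=nW$. This proves the first statement.

If $X$ is $\eps$-separable, then $c^{-1}(0)\times[N]$ is a down-set of $Y$ that cuts at least $(1-\eps)W$ dissimilar pairs. Take any order preserving tree with this set as the
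left child of the root. Since $\val_g\ge0$ on order preserving trees, the second statement follows.

Now let $X$ be $\eps$-interleaved, and let $I$ be a down-set of $Y$. Write $a(x)$ for the fraction of $\{x\}\times[N]$ that lies in $I$. By the property of the expander,
\[
x<y\ \text{ and }\ a(y)\ge\eps\quad\Longrightarrow\quad a(x)>1-\eps .
\]
This has two consequences. First, the \emph{mixed} elements, those with $\eps\le a(x)\le1-\eps$, are pairwise incomparable. Each rail contains at most one, so at most a fraction $2/h$
of the rungs contain a mixed element. Second, $I_0=\{x:a(x)\ge\eps\}$ is a down-set of $X$, and hence an initial segment of a linear extension. It cuts at most one rung of each
ladder that this extension interleaves, and therefore at most a fraction $1/h+\eps$ of all rungs.

On any remaining rung $\{x,y\}$, the numbers $a(x)$ and $a(y)$ are both below $\eps$ or both above $1-\eps$. So $I$ cuts at most a fraction $2\eps$ of the $N^2$ dissimilar pairs over that
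rung. In total, $I$ cuts at most $(3/h+3\eps)W\le6\eps W$ dissimilar pairs. Lemma~\ref{lem:tree} and \eqref{eq:small} now give the third statement.
\end{proof}

We can now state the main result on $\val_\alpha$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$. The maximum of $\val_\alpha$ over order preserving trees can be approximated within $1/2$ using $O(n^2)$ arithmetic operations. For every $\eps\in(0,1/2)$, it is UG-hard to
approximate within $1/2+\eps$, even if $s_d$ takes only the values $0$ and $1$ and the partial order has height $O(1/\eps)$.
\end{theorem}
\begin{proof}
The algorithm is that of Lemma~\ref{lem:combs}. For the hardness, combine Theorem~\ref{thm:ladder} and Lemma~\ref{lem:blowup} with parameter $\eps'=\eps/40$. The ratio between the optima in the
two cases is at most $(1/2+19\eps')/(1-\eps')<1/2+\eps$.
\end{proof}

The construction also bears on Bakkelund's question about non-zero $\alpha$. No complexity assumption is needed here.

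\begin{corollary}\label{cor:price}
For each $\alpha\in(0,1]$, the infimum over all inputs of the ratio between the best order preserving tree and the best tree under $\val_\alpha$ is $1/2$. In particular, no fixed $\alpha>0$
ensures that an optimal tree preserves the order.
\end{corollary}
\begin{proof}
The ratio is at least $1/2$ by Lemma~\ref{lem:combs}. A single ladder, ordered by $(t,\gamma)<(t',\gamma')$ whenever $t<t'$, is interleaved by every linear extension. Apply the first and third
statements of Lemma~\ref{lem:blowup} to it, and let $\eps\to0$.
\end{proof}

\section{The threshold of a pairwise objective}\label{sec:pairwise}

We next show that Lemma~\ref{lem:dp} is optimal for every pairwise objective. The idea is to take an instance on which a linear order is costly, and to place a copy of it in each ladder.
The position of a point in the linear order selects its rung, and its position in an optimal hierarchy selects its rail.

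\begin{theorem}\label{thm:general}
Let $\Phi$ be a pairwise objective. It is UG-hard to approximate the best admissible order preserving hierarchy within any constant factor better than $\rho(\Phi)$.
\end{theorem}
\begin{proof}
Let $\rho'$ be a constant better than $\rho(\Phi)$. Choose an instance $J$ on $[h]$, with $h\ge2$, for which $\intv(J)/\free(J)$ is worse than $\rho'$. Let $\C^*_1,\dots,\C^*_L$ attain $\free(J)$,
put $\C^*_{L+1}=\{[h]\}$, and let $Z$ be an upper bound on the value of any hierarchy for $J$.

Put $m=\min\{r,h\}$ and $\Gamma=\Z_m^L$. Within each cluster of $\C^*_{\ell+1}$, give the clusters of $\C^*_\ell$ distinct numbers from $\Z_m$. The \emph{address} $a(i)\in\Gamma$ of $i\in[h]$ has as its
$\ell$-th coordinate the number of the $\C^*_\ell$-cluster of $i$. Two points share a cluster of $\C^*_\ell$ exactly when their addresses agree in the coordinates $\ell,\dots,L$. This remains true if the
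same group element is added to all addresses.

Given a ladder system $X=\Lambda\times[h]\times\Gamma$, define $\iota_\lambda(i)=(\lambda,i,a(i))$. Form the instance on $X$ that has a term $(\iota_\lambda(i),\iota_\lambda(j),\phi)$ for each $\lambda\in\Lambda$ and each term
$(i,j,\phi)$ of $J$. An admissible hierarchy on $X$ pulls back along each $\iota_\lambda$ to an admissible hierarchy on $[h]$, and its value is the sum of the values of these pullbacks.

Suppose that $X$ is $\eps$-separable. Extend $c$ to $X$ by giving the colour $(m-1,\dots,m-1)$ to all elements outside $D$. Each coordinate of $c$, read as an integer between $0$ and $m-1$, is monotone:
if $x\le y$, then either $y\in D$ and $c(x)=c(y)$, or all coordinates of $c(y)$ are maximal. Let $\C_\ell$ be the partition of $X$ according to the coordinates $\ell,\dots,L$ of $c$. Ordering its clusters
coordinatewise shows that it is order preserving. The hierarchy $\C_1,\dots,\C_L$ is admissible, and on each separated ladder it pulls back to $\C^*_1,\dots,\C^*_L$.

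Suppose that $X$ is $\eps$-interleaved, and take any admissible order preserving hierarchy. By Lemma~\ref{lem:intervals}, its clusters are intervals of some linear extension $\prec$. On each ladder
that $\prec$ interleaves, $\iota_\lambda(1)\prec\dots\prec\iota_\lambda(h)$, so the clusters of the pullback are intervals of $[h]$.

The optimum, divided by $|\Lambda|$, therefore satisfies the following bounds.
\[
\begin{array}{l|ll}
 & \eps\text{-separable} & \eps\text{-interleaved}\\ \hline
\text{maximisation} & \ge(1-\eps)\free(J) & \le\intv(J)+\eps Z\\
\text{minimisation} & \le\free(J)+\eps Z & \ge(1-\eps)\intv(J)
\end{array}
\]
For small enough $\eps$, an approximation within $\rho'$ tells the two cases apart, and Theorem~\ref{thm:ladder} applies.
\end{proof}

Finding a threshold has thus become a question about finite examples on a line. We work out two cases.

\begin{corollary}\label{cor:examples}
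Under the Unique Games Conjecture, the following hold for order preserving clustering.
\begin{enumerate}
\item Given a list of requests $u(x,y)=j$ for a hierarchy of depth $L$ and unbounded arity, the threshold for maximising the number of fulfilled requests is $1/(L+1)$. For $L=1$, this is agreement
  maximisation in correlation clustering on general graphs, with threshold $1/2$.
\item For each fixed $r\ge2$, it is NP-hard to approximate within any constant factor the largest number of edges of a graph that are separated by a partition into at most $r$ clusters. For $r=2$, this is
  the problem of finding the best order preserving split.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first statement, the $L+1$ hierarchies in which $u$ is constant on distinct pairs consist of intervals, and each request is fulfilled by one of them. So $\rho\ge1/(L+1)$. Conversely, on $[L+2]$,
request $u(1,i)=L+2-i$ for $2\le i\le L+2$. All $L+1$ requests are fulfilled if $\C_\ell$ consists of $\{1\}\cup\{i:L+2-i<\ell\}$ and singletons. In a hierarchy of intervals, $u(1,i)$ is non-decreasing in $i$,
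so at most one is fulfilled.

For the second statement, take the path $1,2,\dots,h$. The partition by parity separates all $h-1$ edges, while $r$ intervals separate at most $r-1$. So $\rho=0$.
\end{proof}

\section{Two cases where more can be achieved}\label{sec:limits}

Theorem~\ref{thm:main} assumes that $\alpha>0$, and Theorem~\ref{thm:general} concerns only constant factors. This section shows that both restrictions are needed.

\subsection{The order alone}

\begin{theorem}\label{thm:zero}
For $\alpha=0$, an order preserving tree with at least $3/5$ of the optimal value can be found in polynomial time.
\end{theorem}
\begin{proof}
Let there be $m>0$ comparable pairs, so that the optimum is at most $nm$. By \citet[Theorem~1.1]{LS25}, one can efficiently find a partition $(A,B)$ with at least $m/2$ pairs $x<y$ in $A\times B$. If some $x<y$
has $x\in B$ and $y\in A$, then swapping $x$ and $y$ increases this count, by transitivity. So we may assume that $A$ is a down-set. By symmetry, assume that $|A|=an$ with $a\le1/2$. Let $bm$ be the number of
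comparable pairs within $B$.

Let $T_1$ split into $(A,B)$ at the root and use the better comb on each side. Let $T_2$ split off the elements of $A$ one by one along a linear extension, and then use the better comb on $B$. By Lemma~\ref{lem:combs},
\[
\frac{\val_g(T_1)}{nm}\ge\frac12+\frac a4+\frac{b(1-2a)}2,\qquad
\frac{\val_g(T_2)}{nm}\ge(1-a)\Big(1-\frac b2\Big).
\]
If $a\ge2/5$, the first bound is at least $3/5$. Otherwise, the average of the two bounds with weights $4/5$ and $1/5$ is $3/5+b(3-7a)/10\ge3/5$.
\end{proof}

\subsection{A single split}

For a single split, an arbitrary linear extension can lose a factor $n-1$, as the path on an antichain shows. Although no constant ratio is possible, one can do much better than that.

\begin{theorem}\label{thm:split}
The maximum of $\sum_{x\in A,\,y\in B}s_d(x,y)$ over order preserving splits $(A,B)$ has a randomised polynomial time approximation with expected ratio $\Omega(1/\log n)$.
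\end{theorem}
\begin{proof}
By linear programming, maximise $\sum_{\{x,y\}}s_d(x,y)\mu(x,y)$ over pseudometrics $\mu\le1$ and functions $p:X\to[0,1]$ such that $\mu(x,y)\le p(y)-p(x)$ whenever $x\le y$. An order preserving split gives a feasible
solution of the same value, with $p$ the indicator of $B$ and $\mu(x,y)=|p(x)-p(y)|$.

By Bourgain's embedding \citep{Bou85,LLR95}, one can efficiently sample a function $\varphi:X\to[0,1]$, the distance to a random subset, that is $1$-Lipschitz for $\mu$ and satisfies
$\E|\varphi(x)-\varphi(y)|=\Omega(\mu(x,y)/\log n)$ for all $x,y$. Both $p+\varphi$ and $p-\varphi$ are monotone, with values in $[-1,2]$. Choose one of them at random, and let $A$ be the set where it is below a uniform
threshold in $[-1,2]$. Then $A$ is a down-set. Given $\varphi$, it cuts $\{x,y\}$ with probability at least $|\varphi(x)-\varphi(y)|/3$, because $|a+b|+|a-b|\ge2|b|$. If $A$ is empty or all of $X$, return any order preserving split.
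\end{proof}

\section{Summary and future work}\label{sec:summary}

Under the Unique Games Conjecture, the best constant ratio for order preserving clustering is the one obtained from an arbitrary linear extension. This holds for $\val_\alpha$ with any fixed $\alpha>0$, where
the ratio is $1/2$, and for all pairwise objectives. Better guarantees must therefore come from assumptions on the data, or from allowing some violations of the order.

Three questions are left open.
\begin{itemize}
\item What is the threshold for $\alpha=0$? By Theorem~\ref{thm:zero}, it is at least $3/5$.
\item Our hard orders have bounded height, but large width and many covering relations. What can be achieved on forests, such as collections of part trees?
\item Is the logarithmic ratio of Theorem~\ref{thm:split} optimal?
\end{itemize}

\end{document}
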